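# Estimating population-average hazard ratios from an unobserved, drifting treatment preference

Claude

*Autonomous unpublished manuscript*

## Abstract

Registry studies often use the proportion of recent patients treated at a center as an instrument. This requires the center's preference to be unrelated to its performance and case mix, and it leaves the length of the window to convention. We replace that requirement by a difference in time scales, and we determine the window. We consider one center, a binary treatment, $n$ patients who are independent given the center's evolution, and a marginal structural Cox model with independent censoring. The preference is unobserved and has roughness exponent $a\in(0,1)$. Its rapid fluctuations shift the treatment probability additively. The baseline hazard, case mix, censoring and patient-level confounding are unknown, may depend on the preference path, and drift with Hölder smoothness $b$. If $b\le a$, the hazard ratio is not identified. If $b>a$, its minimax estimation rate is
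$$n^{-(b-a)/\gamma},\qquad \gamma=\max\{1,\ a+b+\tfrac12,\ 2b\}.$$
A closed-form estimator, tuned with known regularity constants, attains this rate using windows of order $n^{1-1/\gamma}$ patients. If also $a+b>1/2$ and the treatment probabilities stay away from 0 and 1, slightly shorter windows give asymptotically exact confidence intervals.

## 1 Introduction

Comparisons of treatments in clinical registries are usually reported as hazard ratios (HR) [1]. In the marginal structural Cox model [2], the HR compares the whole population under one treatment with the same population under the other. Clinicians choose treatments using information that registries do not record, so an instrumental variable is often needed to estimate it.

MacKenzie et al. [3] inserted an instrument in the Cox score, and Martínez-Camblor, MacKenzie and O'Malley [4] studied this equation in the marginal model. Wang et al. [5] noted that it is in general only approximately unbiased. They identified the marginal HR by assuming that the instrument and the confounder do not interact additively in the treatment probability. Other procedures target the compliers [6] or assume rank invariance [7]. All of them start from an observed, valid instrument.

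The application in [4] shows how demanding this is. Its instrument is the proportion of carotid procedures performed with a new technique in the same hospital during the previous three months. While a hospital adopts a technique, its surgeons gain experience and its referrals change. Either development may link the instrument to survival. The choice of window is also open: proposals range from the last patient [8] to the provider's whole record, and have been compared by simulation [9]. Instrumented difference-in-differences [10] tolerates a direct effect of an observed instrument, provided that it is stable over time.

In this work, the preference is never observed and the center may change along with it. Variation in treatment between consecutive patients is then confounded by their prognosis. Variation over long periods is confounded by the evolution of the center. We show that the variation at an intermediate scale recovers the HR when the preference is rougher than the rest of that evolution. We find the best scale and prove that no estimator has a better rate. The no-interaction condition of [5] is kept, but only for the rapid fluctuations of the preference.

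The closest idea comes from spatial statistics, where an exposure is separated from a smoother confounder by its fine-scale variation; see Paciorek [11] and, for Gaussian fields, Datta and Stein [12]. Here the finest scale is itself confounded, and the target is a nonlinear parameter with a drifting baseline hazard. Our construction borrows pre-averaging from high-frequency statistics [13] and sample splitting from the instrumental variable literature [14]. Part of the rate reflects the many-weak-instruments phenomenon [15]. We know of no earlier minimax rate or optimal window for this design.

Section 2 describes the data and the assumptions on the drift, and Section 3 the survival model. Section 4 gives the estimator, its rate and its limiting distribution. Section 5 gives the matching lower bound. Section 6 works through an example with a learning curve, and Section 7 discusses limitations. The proofs are in the Appendix.

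## 2 General framework and notation

Patient $i$ ($1\le i\le n$) is treated at calendar date $s_i=i/n$. The patient has unmeasured characteristics $U_i$ and potential failure and censoring times $T_i(x),C_i(x)$, $x=0,1$. Their joint law, $\mathscr P_{s_i}$, depends on the date. Put
$$Z(x)=\min\{T(x),C(x)\},\qquad \Delta(x)=\mathbb 1\{T(x)\le C(x)\},\qquad Y(x)=(Z(x),\Delta(x)).$$
We observe only the treatment $x_i$ and the outcome $y_i=(z_i,\delta_i)=Y_i(x_i)$.

The *preference* is an unknown function $W:[0,1]\to[0,1]$. We regard $W$ and $s\mapsto\mathscr P_s$ as fixed. If they are random, we condition on them, so they may be dependent.

**Assumption 1.** Patients are independent. Given $U_i$ and the potential times, patient $i$ is treated with probability $W(s_i)+\pi(s_i,U_i)$, where $\mathbb E_s\{\pi(s,U)\}=0$.

Let $F_{x,s}$ be the law of $Y(x)$ at date $s$. Confounding is described by the signed measures $R_{x,s}(\cdot)=\mathbb E_s[\pi(s,U)\mathbb 1\{Y(x)\in\cdot\}]$. Writing $Ff=\int f\,dF$, a patient treated at date $s$ satisfies
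$$\mathbb E\{Xf(Y)\}=W(s)F_{1,s}f+R_{1,s}f,\qquad \mathbb E\{(X-1)f(Y)\}=W(s)F_{0,s}f+(R_{0,s}-F_{0,s})f.\tag{1}$$

Fix $a\in(0,1)$, $b>0$ and $L>1$. Let $d$ be the largest integer strictly below $b$, and let $\|\cdot\|$ be the total variation norm. For an interval $I$, put $\operatorname{osc}(I)=\sup_IW-\inf_IW$. We write "ave" for an arithmetic mean.

**Assumption 2.** The maps $s\mapsto F_{x,s}$ and $s\mapsto R_{x,s}$ have $d$ derivatives in $\|\cdot\|$, bounded by $L$. The $d$-th derivatives are Hölder with exponent $b-d$ and constant $L$.

**Assumption 3.** For every $\tau\in(0,1]$, with $I$ ranging over the intervals $[(j-1)\tau,j\tau]\subset[0,1]$,
$$\operatorname{ave}_I\,\tau^{-a}\operatorname{osc}(I)\ge 1/L,\qquad \operatorname{ave}_I\,\exp\{\tau^{-a}\operatorname{osc}(I)\}\le L.$$

Together, Assumptions 1 and 2 say that rapid changes in preference move the treatment probability equally whatever the prognosis, while the pattern of selection may change slowly. Assumption 2 also covers censoring, and is best suited to follow-up truncated at a common horizon. Assumption 3 says that the preference typically moves by about $\tau^a$ in a period of length $\tau$. Its first half is an averaged form of Hölder roughness [16].

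## 3 The marginal structural Cox model with a drifting baseline

Each date has its own baseline hazard, and only the HR is shared.

**Assumption 4.** At every date $s$, $C(x)$ is independent of $T(x)$ and
$$\mathscr P_s\{T(x)>t\}=\exp\{-\Lambda_s(t)e^{\beta_Xx}\},$$
where $\Lambda_s$ is continuous and $|\beta_X|\le L$. With $J_{x,s}(t)=\mathscr P_s\{Z(x)>t\}$, we have $\kappa(s):=\int J_{0,s}J_{1,s}\,d\Lambda_s\ge1/L$.

The last condition ensures that failures are observed. The target is $\theta=e^{\beta_X}$. We denote by $\mathcal M(a,b,L)$ the class of models satisfying Assumptions 1–4.

The baseline can be removed by comparing pairs, as in classical rank estimators of relative risk [17]. Draw $y=(z,\delta)$ from $F_{1,s}$ and, independently, $y'=(z',\delta')$ from $F_{0,s}$. The event $\{z<z',\delta=1\}$ has probability $\int J_{0,s}J_{1,s}\theta\,d\Lambda_s=\theta\kappa(s)$. The event $\{z'<z,\delta'=1\}$ has probability $\kappa(s)$. Hence
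$$\iint\psi\,dF_{1,s}\,dF_{0,s}=0,\qquad \psi(y,y')=\delta\mathbb 1(z<z')-\theta\delta'\mathbb 1(z'<z).\tag{2}$$
By (1), the laws $F_{x,s}$ are the coefficients of the rough function $W$. They can therefore be extracted by weights that follow $W$ and cancel smooth functions.

## 4 Estimation of the causal marginal hazard ratio

Choose integers $\ell$, $M\ge2d+2$ and $q$, and divide the patients consecutively as follows.

- A *block* contains $2\ell$ patients.
- A *window* contains $M$ blocks and has calendar length $h=2\ell M/n$.
- A *stratum* contains $q$ windows and has length $H=qh$.

There are $G=\lfloor1/H\rfloor$ complete strata. The remaining patients are discarded.

**The instrument.** In each block, compute the proportion treated among the odd-numbered patients. Within each window, regress these $M$ proportions by least squares on a polynomial of degree $2d$ in the block number. Each even-numbered patient receives the residual of his or her block as instrument $w_i$. For $b\le1$, this is the block proportion minus the window proportion.

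**The estimator.** For stratum $g$, define
$$A_g=\sum_{i,i'}K_{ii'}w_iw_{i'}x_i(x_{i'}-1)\,\delta_i\mathbb 1(z_i<z_{i'}),\qquad B_g=\sum_{i,i'}K_{ii'}w_iw_{i'}x_i(x_{i'}-1)\,\delta_{i'}\mathbb 1(z_{i'}<z_i).$$
The sums run over ordered pairs of even-numbered patients in different windows of the stratum.

If $b\le1$, then $K_{ii'}=1$. For $b>1$, let $p_i=s_i/H-(g-1)$ be the position of patient $i$ in the stratum, and let $V(p_0,\dots,p_d)=\prod_{j<j'}(p_{j'}-p_j)$. We put
$$K_{ii'}=\sum_{i_1,\dots,i_d}V(p_i,p_{i_1},\dots,p_{i_d})\,V(p_{i'},p_{i_1},\dots,p_{i_d})\prod_{j=1}^dw_{i_j}x_{i_j}.$$
This sum runs over ordered tuples of even-numbered patients such that $i,i',i_1,\dots,i_d$ lie in $d+2$ different windows of the stratum. It is an empirical version of the classical multiple-integral formula for a polynomial reproducing kernel. Finally,
$$\beta_n^*=\log\frac{\sum_gA_g}{\sum_gB_g},\tag{3}$$
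with $\beta_n^*=0$ if the ratio is undefined or not positive.

Put $\sigma=\ell^{-1/2}h^{-a}+\ell^{-1}h^{-2a}$. Let $b^*=2b$ if $b\le1$ and $b^*=b$ otherwise, and let
$$\gamma=\max\{1,\ a+b+\tfrac12,\ 2b\},\qquad \rho=\max(b-a,0)/\gamma.$$

**Theorem 1.** Let $b>a$. There are integers $M$ and $\ell_0$, depending only on $(a,b,L)$, for which the following statements hold uniformly over $\mathcal M(a,b,L)$.

(i) If $\ell\ge\ell_0$, $q\ge\max(\ell_0,\sigma^2)$ and $H\to0$, then
$$\beta_n^*-\beta_X=O_{\mathscr P}\big(h^{b-a}+H^{b^*}+\sigma\sqrt h\big).\tag{4}$$

(ii) If $\ell=\lceil\ell_0n^{1-1/\gamma}\rceil$ and $q=\lceil\max(\ell_0,\sigma^2)\rceil$, then $\beta_n^*-\beta_X=O_{\mathscr P}(n^{-\rho})$. $\qquad\Box$

The standard error can be computed by treating strata as independent clusters.

**Theorem 2.** Assume the conditions of Theorem 1(i). Suppose also that $1/L\le W(s)+\pi(s,u)\le1-1/L$ and that $h^{b-a}+H^{b^*}=o(\sigma\sqrt h)$. Then
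$$\frac{\beta_n^*-\beta_X}{\Sigma_n}\xrightarrow{\ \mathcal L\ }\mathscr N(0,1),\qquad \Sigma_n^2=\frac{\sum_g(A_g-e^{\beta_n^*}B_g)^2}{(\sum_gA_g)^2}.$$
If $a+b>1/2$, the conditions on $\ell$ and $q$ hold for $\ell=\lceil n^{1-1/\gamma}/\log n\rceil$ and $q=\lceil\max(\ell_0,\sigma^2)\rceil$. In that case $\Sigma_n=O_{\mathscr P}\{n^{-\rho}(\log n)^{2a+1/2}\}$. $\qquad\Box$

Without additivity, the estimator can still be interpreted. It then refers to the patients whose treatment responds to a small change in preference.

**Corollary 1.** Let $1/2\le a<b\le1$. Keep Assumption 3 and the independence of patients. Let the treatment probability be $\pi(s_i,W(s_i),U_i)$, where $\pi(s,w,U)$ is nondecreasing in $w$ and has mean $w$, for $w$ in an interval containing the range of $W$. Let $Q_{s,w}$ be the resulting law of $(X,Y)$, and $F_{x,s,w}$ the law of $Y(x)$ in the population weighted by $\partial_w\pi(s,w,U)$. Suppose that:

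- $\partial_wQ_{s,w}(x,\cdot)=(2x-1)F_{x,s,w}$ in total variation;
- $Q_{s,w}$ and $F_{x,s,w}$ change by at most $L(|s-s'|^b+|w-w'|)$ between $(s,w)$ and $(s',w')$;
- Assumption 4 holds in every weighted population, with a common $\beta_X$.

Then the conclusion of Theorem 1(ii) holds for this $\beta_X$. $\qquad\Box$

## 5 Limits of estimation

**Theorem 3.** Let $a\in(0,1)$ and $b>0$, and let $L$ exceed a constant depending on $(a,b)$. There is $\alpha>0$ such that, for every $n$ and every estimator $\tilde\beta_n$,
$$\sup_{\mathcal M(a,b,L)}\mathscr P\{|\tilde\beta_n-\beta_X|\ge\alpha n^{-\rho}\}\ge1/4.$$
If $b\le a$, the class contains two models with different hazard ratios and the same distribution of the data for every $n$. $\qquad\Box$

For $b>a$, Theorems 1 and 3 give three regimes.

| Regime | Order of a rate-optimal window, in patients | Minimax rate |
|---|---|---|
| $a+b\le1/2$ | $1$ | $n^{-(b-a)}$ |
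| $a+b>1/2$ and $b<a+1/2$ | $n^{1-2/(2a+2b+1)}$ | $n^{-2(b-a)/(2a+2b+1)}$ |
| $b\ge a+1/2$ | $n^{1-1/(2b)}$ | $n^{-(b-a)/(2b)}$ |

In the first two regimes $\ell h^{2a}\to0$. The preference signal in each $w_i$ is then of smaller order than the binomial noise $\ell^{-1/2}$, so the optimal rate is reached with an instrument that looks very weak.

**Corollary 2.** If $W$ is known, the minimax rate for $b>a$ and large $L$ is $n^{-(b-a)/\max(1,2b)}$. Thus, not observing the preference worsens the rate exactly in the second regime. $\qquad\Box$

## 6 Practical application

We give an analytical example motivated by the adoption of a surgical technique in [4]. No simulations or registry data are reported.

Let $W(s)=1/4+\operatorname{expit}\{\mathcal B(s)\}/2$, where $\mathcal B$ is a Brownian motion. Almost every path satisfies Assumption 3 with $a=1/2$ and some finite $L$. Indeed, the normalized ranges of $\mathcal B$ on the dyadic intervals of a given length are independent. Their law does not depend on that length and has all exponential moments. Chebyshev's inequality and the Borel–Cantelli lemma show that their averages and exponential averages converge almost surely. Any interval of length $\tau$ contains a dyadic interval of length at least $\tau/4$ and is covered by two of length at most $2\tau$. Finally, expit is bi-Lipschitz on the range of the path.

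Let $U$ be unit exponential, end follow-up at time 1, and put
$$T(x)=U\exp\Big\{-\beta_Xx+\int_0^sW(v)\,dv\Big\},\qquad \pi(s,u)=(e^{-u}-1/2)/3.$$
Patients with a worse prognosis are treated more often. Survival under both treatments improves with the center's accumulated use of the new technique, so past preference affects the outcome directly. Nevertheless, Assumptions 1, 2 and 4 hold with $b=1$, because $\int_0^sW$ is Lipschitz in $s$.

Conditionally on the path, estimator (3) with $K_{ii'}=1$ and windows of order $\sqrt n$ patients converges at rate $n^{-1/4}$. This is the minimax rate for $(a,b)=(1/2,1)$. If instead the center's evolution has $b=2$, the window grows to $n^{3/4}$ patients and the rate improves to $n^{-3/8}$.

## 7 Discussion

A preference-based analysis does not need the preference to be unrelated to the center's performance. Under additivity, it is enough that performance, case mix and selection change more smoothly than the preference. The price is a rate slower than $n^{-1/2}$, although the exponent approaches $1/2$ as $b$ grows.

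The smoothness requirement is substantive. It fails if the arrival of a surgeon abruptly changes both the preference and the quality of care. Assumption 1 also excludes feedback from an individual patient's treatment or outcome to later preference. The tuning constants depend on $(a,b,L)$, and we have not studied their choice from the data.

Strata from $N$ independent centers with a common HR can be pooled in (3), each center having $n$ patients and its own preference and baseline hazard. The same proof then divides the last term of (4) by $\sqrt N$. We make no optimality claim when $N$ grows.

## Appendix

### Preliminary results

In this subsection $b>a$ and $H$ is sufficiently small. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants depending only on $(a,b,L,M)$, and $\|\cdot\|_4$ is the $L^4$ norm of a random variable. For a window $c$, sums over $i\in c$ run over its $M\ell$ even-numbered patients.

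Let $Q_i$ be the law of $(x_i,y_i)$. Let $W_c$ and $Q_c$ be the preference and the law for the last patient of $c$. Put $r=d+2$ and
$$\omega_c=1+h^{-a}\operatorname{osc}(c)+(2/n)^{-a}\operatorname{ave}_{i\in c}|W(s_i)-W(s_{i-1})|,\qquad \Omega_g=(\operatorname{ave}_{c\in g}\omega_c^3)^r.$$
By Assumption 3 and Jensen's inequality, the averages of every fixed power of $\omega_c$ and of $\Omega_g$ are bounded. Within a stratum, $F_{x,p}$ denotes the law at position $p$.

Let $\hat D_j$ be the residual of block $j$ in window $c$, and $D_j=\mathbb E\hat D_j$. Define
$$v_c=\frac{\sum_jD_j^2}{Mh^{2a}},\qquad \nu_c=\frac1{M\ell h^{2a}}\sum_{i\in c}\mathbb E(w_i)\{W(s_i)-W_c\}\operatorname{Dirac}_{p_i}.$$
For a monomial $\phi$ of degree at most $2d$, define the random signed measure
$$\mathcal T_c^\phi f=\frac1{M\ell h^{2a}}\sum_{i\in c}w_i\phi(p_i)f(x_i,y_i).$$

**Lemma 1.**

(i) We have $v_c\le\omega_c^2$, $\|\nu_c\|\lesssim\omega_c^2$ and $|\nu_c([0,1])-v_c|\lesssim\omega_c^2\ell^{-a}$.

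(ii) We have $\mathbb E\mathcal T_c^\phi(x)=\int\phi\,d\nu_c$. If $\deg\phi\le d$ and $|f|\le1$, then
$$\Big|\mathbb E\mathcal T_c^\phi\{xf(y)\}-\int\phi(p)\,F_{1,p}f\ \nu_c(dp)\Big|\lesssim\omega_c^3h^{b-a}.$$
The same bound holds with $x-1$ and $F_{0,p}$ in place of $x$ and $F_{1,p}$.

(iii) We have $\|\mathbb E\mathcal T_c^\phi\|\lesssim\omega_c^2$. There is a measure $\lambda_c$ of bounded mass such that, for all bounded $f$,
$$\|(\mathcal T_c^\phi-\mathbb E\mathcal T_c^\phi)f\|_4\lesssim\omega_c\sigma\|f\|_{L^4(\lambda_c)}.$$

*Proof.* The sum of a polynomial in $s_i$ over a block is a polynomial of no higher degree in the block number. Therefore
$$\sum_{i\in c}w_iP(s_i)=0\quad\text{whenever }\deg P\le2d.\tag{5}$$

(i) Let $\bar W_j$ and $\bar W_j'$ be the means of $W$ over the odd and even patients of block $j$. The vector $D$ is an orthogonal projection of $(\bar W_j-W_c)_j$. This gives $v_c\le\omega_c^2$, $|D_j|\lesssim\omega_ch^a$ and the bound on $\|\nu_c\|$. Since $\sum_jD_j=0$ and $\sum_jD_j\bar W_j=\sum_jD_j^2$,
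$$\nu_c([0,1])-v_c=M^{-1}h^{-2a}\sum_jD_j(\bar W_j'-\bar W_j).$$
The last bound follows from $2/n=h/(M\ell)$.

(ii) The instruments are independent of the even-numbered patients. The first identity follows from $\mathbb Ex_i=W(s_i)$ and (5). By (1),
$$\mathbb E\{x_if(y_i)\}=\{W(s_i)-W_c\}F_{1,s_i}f+\{W_cF_{1,s_i}f+R_{1,s_i}f\}.$$
On the window, the last term is within $O(h^b)$ of a polynomial of degree $d$. Equation (5) removes the product of that polynomial with $\phi$. The remaining error is $O(h^{-2a}\cdot\omega_ch^a\cdot h^b)$. The other arm is treated in the same way.

(iii) We use the inequality
$$\Big\|\sum_j\xi_j\Big\|_4^2\lesssim\sum_j\|\xi_j\|_4^2\tag{6}$$
for martingale differences, which follows from the inequalities of Burkholder [18] and Minkowski. By (5), $\mathcal T_c^\phi f=M^{-1}h^{-2a}\sum_j\hat D_j(m_j+e_j)$, where
$$m_j=\ell^{-1}\sum_{i\in\text{block }j}\phi(p_i)(Q_i-Q_c)f,\qquad e_j=\ell^{-1}\sum_{i\in\text{block }j}\phi(p_i)\{f(x_i,y_i)-Q_if\}.$$
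Equation (1) and $\min(b,1)>a$ give $\|Q_i-Q_c\|\lesssim\omega_ch^a$. Hence
$$\lambda_c=\operatorname{ave}_{i\in c}\{Q_i+|Q_i-Q_c|/(\omega_ch^a)\}$$
has bounded mass, and $|m_j|\lesssim\omega_ch^a\|f\|_{L^4(\lambda_c)}$. By (6),
$$\|e_j\|_4\lesssim\ell^{-1/2}\|f\|_{L^4(\lambda_c)},\qquad \|\hat D_j-D_j\|_4\lesssim\ell^{-1/2}.$$
The mean of $\hat D_j(m_j+e_j)$ is $D_jm_j$. Its centered part is $(\hat D_j-D_j)m_j+\hat D_je_j$, with $\hat D_j$ independent of $e_j$. Both claims follow. $\qquad\Box$

For stratum $g$, define the symmetric signed measure
$$\mathcal N_g=q^{-r}\sum\nu_{c_1}\otimes\dots\otimes\nu_{c_r},$$
summing over ordered tuples of distinct windows. Let $\mathcal N_{g,c}$ be its analogue with $r-1$ windows, all different from $c$, and factor $q^{-(r-1)}$. Let $\mathcal I_g$ and $\mathcal I_{g,c}$ be the integrals of $V^2$, evaluated at the first $d+1$ coordinates, against these measures. For $d=0$ we put $V=1$.

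**Lemma 2.** There are $M$ and $\alpha>0$, depending only on $(a,b,L)$, with the following properties.

(i) At least $\alpha G$ strata are *good*: they have $\Omega_g\le1/\alpha$ and at least $\alpha q$ windows with $v_c\ge\alpha$.

(ii) Each of $\mathcal I_g$ and $\mathcal I_{g,c}$ is a nonnegative term plus $O\{\Omega_g(q^{-1}+\ell^{-a})\}$. On good strata, that term is $\gtrsim1$ once $q$ exceeds a constant.

*Proof.* (i) Take $M=m^2$, and split each window into $m$ groups of $m$ blocks. Write $\bar W_j=P(j/M)+D_j$, where $P$ is the fitted polynomial. The mean square of $P-W_c$ on the grid $\{j/M\}$ is at most $\operatorname{osc}(c)^2$. The Gram matrices of $1,t,\dots,t^{2d}$ on these grids are positive definite and converge to a positive definite limit. Hence $\sup_{[0,1]}|P'|\le C_d\operatorname{osc}(c)$, with $C_d$ independent of $M$. For each group,
$$\operatorname{osc}(\text{group})\le C_dm^{-1}\operatorname{osc}(c)+2\max_{j\in\text{group}}\operatorname{osc}(\text{block }j)+2mh^a\sqrt{v_c}.$$

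Divide by $(h/m)^a$ and average over the retained groups. The discarded fraction is at most $H$. Assumption 3 and the Cauchy–Schwarz inequality therefore make the left side at least $1/(2L)$. By Jensen's inequality, the average of the largest normalized block oscillation in a group is at most $\log(2Lm)$. Thus
$$\frac1{2L}\le C_dm^{a-1}\log(2L)+2m^{-a}\log(2Lm)+2m^{1+a}\operatorname{ave}_c\sqrt{v_c}.$$
Because $0<a<1$, we can fix $m$ so that the first two terms total at most $1/(4L)$. Then $\operatorname{ave}_c\sqrt{v_c}\gtrsim1$, while $\operatorname{ave}_cv_c\lesssim1$.

By Cauchy–Schwarz, a fixed positive fraction of the windows have $v_c\gtrsim1$. Hence a fixed positive fraction of the strata contain a fixed positive fraction of such windows. Markov's inequality removes those with large $\Omega_g$.

(ii) Replace each $\nu_c$ in turn by a mass $v_c$ at the right endpoint of its window. The support of $\nu_c$ has length at most $1/q$, and $V^2$ is bounded and Lipschitz. Lemma 1(i) gives the stated error, and the resulting sum is nonnegative.

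In a good stratum, choose the windows successively among those with $v_c\ge\alpha$, keeping their positions at least $\alpha/(8r)$ apart. For large $q$ there are at least $\alpha q/2$ choices at every step, even if one window is forbidden. Each resulting tuple has $V^2\prod v_c\gtrsim1$. $\qquad\Box$

From now on, $A_g$ and $B_g$ are divided by $(qM\ell h^{2a})^r$. This changes neither $\beta_n^*$ nor $\Sigma_n$. Put $\mathscr U_g=A_g-\theta B_g$.

**Lemma 3.** Let $\ell,q\ge\ell_0$, for a sufficiently large constant $\ell_0$, and let $q\ge\sigma^2$. Then:

(i) $|\mathbb E\mathscr U_g|\lesssim\Omega_g(h^{b-a}+H^{b^*})$;

(ii) $\operatorname{ave}_g\mathbb EB_g\gtrsim1$, and $\mathcal I_{g,c}\gtrsim1$ on good strata;

(iii) $\|A_g-\mathbb EA_g\|_4+\|B_g-\mathbb EB_g\|_4\lesssim\Omega_g\sigma/\sqrt q$.

*Proof.* Expand the two Vandermonde polynomials. Each of $A_g$ and $B_g$ is then a fixed finite linear combination of terms
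$$q^{-r}\sum_{c_1,\dots,c_r\text{ distinct}}(\mathcal T_{c_1}^{\phi_1}\otimes\dots\otimes\mathcal T_{c_r}^{\phi_r})f,\qquad |f|\le1.\tag{7}$$
For the two patients being compared, the monomials have degree at most $d$. For the other $d$ patients they have degree at most $2d$, and $f$ involves those patients only through the factors $x$.

(i) Put $\Psi(p,p')=\iint\psi\,dF_{1,p}\,dF_{0,p'}$ and $\mathbf p=(p_1,\dots,p_d)$. Windows are independent, so Lemma 1 gives
$$\mathbb E\mathscr U_g=\int V(p_0,\mathbf p)V(p',\mathbf p)\Psi(p_0,p')\,d\mathcal N_g+O(\Omega_gh^{b-a}).\tag{8}$$
By (2), $\Psi(p,p)=0$.

If $d=0$, use the symmetry of $\mathcal N_g$ and the identity
$$\Psi(p,p')+\Psi(p',p)=-\iint\psi\,d(F_{1,p}-F_{1,p'})\,d(F_{0,p}-F_{0,p'})=O(H^{2b}).$$

For general $d$ and any polynomial $P$ of degree at most $d$, Lagrange interpolation gives
$$\sum_{j=0}^dP(p_j)V(p_0,\dots,p_{j-1},p',p_{j+1},\dots,p_d)=P(p')V(p_0,\dots,p_d).$$
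Averaging over permutations of $p_0,\dots,p_d$ therefore yields
$$\operatorname{Sym}\{V(p_0,\mathbf p)V(p',\mathbf p)P(p_0)\}=\frac{V(p_0,\mathbf p)^2P(p')}{d+1}.\tag{9}$$
If $d\ge1$, take $P$ to be the Taylor polynomial of $\Psi(\cdot,p')$ at $p'$. It vanishes at $p'$, so by (9) it contributes nothing to (8). The Taylor remainder is $O(H^b)$. This proves (i).

(ii) Let $s$ be any date in the stratum. In the analogue of (8) for $B_g$, replace both outcome laws by those at date $s$, and apply (9) with $P=1$. This gives
$$\mathbb EB_g=\frac{\kappa(s)\,\mathcal I_g}{d+1}+O\{\Omega_g(h^{b-a}+H^{\min(b,1)})\}.$$
The constants in Lemma 2 do not depend on $\ell_0$, and $1/L\le\kappa\le1$. Both claims follow by taking $\ell_0$ large and $H$ small.

(iii) In (7), write each factor as its mean plus its centered part. Consider a product with centered factors in a set $S$ of $j\ge1$ windows. First integrate out the mean factors, using their total variation bounds. Then apply Lemma 1(iii) to one centered factor at a time, conditioning on the others and using Fubini's theorem. The $L^4$ norm of the product is
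$$\lesssim\prod_{c\in S}(\omega_c\sigma)\prod_{c\notin S}\omega_c^2,$$
where the second product is over the other windows of the tuple.

Let $\xi_S$ be the total contribution to (7) with centered set $S$. Then
$$\|\xi_S\|_4\lesssim(\sigma/q)^j\,(\operatorname{ave}_{c\in g}\omega_c^2)^{r-j}\prod_{c\in S}\omega_c.$$
The variable $\xi_S$ depends only on the windows in $S$, and has mean zero in each of them given the others. We may therefore apply (6) $j$ times, first to the largest element of $S$, then to the next largest, and so on. We obtain
$$\Big\|\sum_{|S|=j}\xi_S\Big\|_4^2\lesssim\sum_{|S|=j}\|\xi_S\|_4^2\lesssim\Omega_g^2(\sigma^2/q)^j.$$
Summing over $1\le j\le r$ and using $q\ge\sigma^2$ completes the proof. $\qquad\Box$

### Proofs of the main results

*Proof of Theorem 1.*

The strata are independent and $Gqh\asymp1$. By Lemma 3(iii), the variances of $\operatorname{ave}_g\mathscr U_g$ and $\operatorname{ave}_gB_g$ are $O(\sigma^2h)$, and $\sigma^2h\le H\to0$. By Lemma 3(ii), $\operatorname{ave}_gB_g\gtrsim1$ with probability tending to one. Since
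$$\frac{\sum_gA_g}{\sum_gB_g}-\theta=\frac{\operatorname{ave}_g\mathscr U_g}{\operatorname{ave}_gB_g},$$
Lemma 3(i), Chebyshev's inequality and $|\beta_X|\le L$ give (i).

In (ii), $h\asymp n^{-1/\gamma}$ and $\ell\asymp nh$. Therefore
$$\sigma\sqrt h\asymp n^{-1/2}h^{-a}+n^{-1}h^{-2a-1/2}\asymp h^{\gamma/2-a}+h^{\gamma-2a-1/2}\lesssim h^{b-a}.\tag{10}$$
Also, $H\asymp h+\sigma^2h\to0$ and $h^{b^*}\le h^{b-a}$. It remains to bound $(\sigma^2h)^{b^*}$.

If $b\ge1/4$, then $b^*\ge1/2$ and (10) suffices. If $b<1/4$, then $\gamma=1$ and $\sigma^2h\asymp h^{1-4a}$. The required inequality $2b(1-4a)\ge b-a$ is equivalent to $a+b\ge8ab$. It holds because $a,b<1/4$. $\qquad\Box$

*Proof of Theorem 2.*

We first bound the variance from below. Fix a good stratum $g$. For $i\in c$, let $\mathcal O_c$ denote the data of the odd-numbered patients in $c$, and put
$$\Gamma_i=\mathbb E(\mathscr U_g\mid\mathcal O_c,x_i,y_i)-\mathbb E(\mathscr U_g\mid\mathcal O_c,x_i).$$
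These variables are centered and mutually orthogonal, and $\mathbb E(\mathscr U_g\Gamma_i)=\mathbb E\Gamma_i^2$. Bessel's inequality gives $\mathbb V(\mathscr U_g)\ge\sum_i\mathbb E\Gamma_i^2$.

On $\{x_i=1\}$, only the terms in which $i$ is the treated member of the pair involve $y_i$. On that event,
$$\Gamma_i=\frac{w_i}{qM\ell h^{2a}}\big[\varphi_i(y_i)-\mathbb E\{\varphi_i(y_i)\mid x_i=1\}\big].$$
Here Lemma 1 and (9) give, uniformly in $y$,
$$\varphi_i(y)=\frac{\mathcal I_{g,c}}{d+1}\int\psi(y,y')F_{0,s_i}(dy')+o(1).$$

Omit the date from the notation. The last integral equals $\delta J_0(z)-\theta\int_0^zJ_0\,d\Lambda$. Under $F_1$, it is the integral of $J_0$ against the counting process martingale. Its variance is $\int J_0^2J_1\theta\,d\Lambda$, which is at least $(\theta\kappa)^2$ by Cauchy–Schwarz and $\int J_1\theta\,d\Lambda\le1$. Since $Q_i(1,\cdot)\ge F_{1,s_i}/L$, Lemma 3(ii) gives
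$$\mathbb E\Gamma_i^2\gtrsim(q\ell h^{2a})^{-2}\,\mathbb Ew_i^2.$$

The block proportions are independent, with variances $\gtrsim1/\ell$, and the residual projection has positive rank. Hence $\sum_{i\in c}\mathbb Ew_i^2\gtrsim\ell v_ch^{2a}+1$. Summing over the windows with $v_c\ge\alpha$ gives $\mathbb V(\mathscr U_g)\gtrsim\sigma^2/q$. Together with Lemmas 2(i) and 3(iii), this shows that
$$\mathcal V:=\sum_g\mathbb V(\mathscr U_g)\asymp G\sigma^2/q\asymp G^2\sigma^2h.$$

Lemma 3(iii) also gives $\sum_g\mathbb E(\mathscr U_g-\mathbb E\mathscr U_g)^4\lesssim\mathcal V^2/G$, and $G\to\infty$. By Lemma 3(i) and the bias condition, $\sum_g|\mathbb E\mathscr U_g|=o(\sqrt{\mathcal V})$. Lyapunov's theorem and Chebyshev's inequality now yield
$$\mathcal V^{-1/2}\sum_g\mathscr U_g\xrightarrow{\ \mathcal L\ }\mathscr N(0,1),\qquad \mathcal V^{-1}\sum_g\mathscr U_g^2\xrightarrow{\ \mathscr P\ }1.$$
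Moreover, $(e^{\beta_n^*}-\theta)^2\sum_gB_g^2=O_{\mathscr P}(G\sigma^2h)=o_{\mathscr P}(\mathcal V)$. Thus $\theta$ may be replaced by $e^{\beta_n^*}$ in the sum of squares. Finally,
$$\beta_n^*-\beta_X=\{1+o_{\mathscr P}(1)\}\sum_g\mathscr U_g\Big/\sum_gA_g.$$
Slutsky's lemma gives the limit, and $\Sigma_n=O_{\mathscr P}(\sigma\sqrt h)$.

If $a+b>1/2$, then $\gamma>1$ and $b^*>1/2$. For the stated $\ell$ we have $\ell\to\infty$ and $h\asymp n^{-1/\gamma}/\log n$. The first relation in (10) gives
$$n^{-\rho}(\log n)^a\lesssim\sigma\sqrt h\lesssim n^{-\rho}(\log n)^{2a+1/2}.$$
Hence $H\to0$, and $h^{b-a}$, $h^{b^*}$ and $(\sigma^2h)^{b^*}$ are all $o(\sigma\sqrt h)$. $\qquad\Box$

*Proof of Corollary 1.*

Here $d=0$. Put $F_{x,s}=F_{x,s,W(s)}$. Within window $c$,
$$Q_i(x,\cdot)=Q_c(x,\cdot)+(2x-1)\{W(s_i)-W_c\}F_{x,s_i}+O(h^b+\omega_c^2h^{2a}).$$
Since $2a\ge b$, this expansion can replace (1) in the proof of Lemma 1, whose statement is unchanged. Lemma 2 involves only $W$.

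Within stratum $g$, the laws $F_{x,s}$ vary by $O(\omega_g'H^a)$, where $\omega_g'=1+H^{-a}\operatorname{osc}(g)$ has bounded averaged moments. Lemma 3 therefore holds with $\Omega_g$ multiplied by $(\omega_g')^2$ and $H^{b^*}$ replaced by $H^{2a}$. By (10), $H^{2a}\le H\lesssim h^{b-a}$, and the proof of Theorem 1 applies. $\qquad\Box$

*Proof of Theorem 3.*

In this proof, constants depend only on $(a,b)$. We compare two mixtures indexed by local random signs, a device familiar from functional estimation [19].

**Step 1: preference paths.** Choose an even integer $k$ with $\sum_{j\ge1}k^{-j(1-a)}\le1/4$. For an integer $j_0\ge0$, divide $[0,1]$ into cells of length $h=k^{-j_0}$. Let $\zeta(s)\in\{-1,1\}$ be constant on each cell. Write $f_j(s)=\frac14(1-k^{-a})k^{-ja}\sin(\pi k^js)$, where $\pi$ is the usual constant, and put
$$W^\circ=\frac12+\sum_{0\le j<j_0}f_j,\qquad W^\dagger=\sum_{j\ge j_0}f_j,\qquad W=W^\circ+\zeta W^\dagger.$$
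Both $W$ and $W^\circ$ take values in $[1/4,3/4]$, and $|W^\dagger|\le h^a/4$.

For $j\ge j_0$, $f_j$ vanishes at the cell boundaries. So the $j$-th term of $W$ has size $O(k^{-ja})$ and Lipschitz constant $O(k^{j(1-a)})$, whatever the signs. Summing gives $|W(s)-W(s')|\lesssim|s-s'|^a$.

For the lower bound on the oscillation, compare $W$ at $ik^{-j}$ and $(i+\frac12)k^{-j}$. The terms above $j$ vanish at both points. The $j$-th term changes by $\frac14(1-k^{-a})k^{-ja}$. By the choice of $k$, the lower terms together change by at most half as much. Every interval of length $\tau$ contains such a pair with $k^{-j}\ge\tau/(2k)$, so its oscillation is $\gtrsim\tau^a$. Assumption 3 therefore holds for large $L$, uniformly in $j_0$ and $\zeta$.

**Step 2: survival models.** Let $C(0)=C(1)=1$. Let $T(0)$ and $T(1)$ be independent exponential variables with rates $1$ and $e^\varepsilon$, so that $\beta_X=\varepsilon$. Write $F$ and $F^\varepsilon$ for the laws of $Y(0)$ and $Y(1)$. Then
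$$\Xi(y):=\frac{dF^\varepsilon}{dF}(y)-1=\exp\{\varepsilon\delta-(e^\varepsilon-1)z\}-1=O(\varepsilon),\qquad F\Xi=0.$$
For a function $\tilde W:[0,1]\to[0,1]$, take $U=Y(1)$ and
$$\pi(s,U)=\tilde W(s)\Big\{\frac{dF}{dF^\varepsilon}(U)-1\Big\}.$$
This has mean zero and gives valid treatment probabilities for small $\varepsilon$. We have $R_{0,s}=0$ and $R_{1,s}=\tilde W(s)(F-F^\varepsilon)$. Thus, for large $L$, the model is in $\mathcal M(a,b,L)$ whenever $\varepsilon$ and the product of $\varepsilon$ with the $b$-Hölder norm of $\tilde W$ are small. The observed laws are
$$Q_i(0,\cdot)=\{1-W(s_i)\}F,\qquad Q_i(1,\cdot)=\big[W(s_i)+\{W(s_i)-\tilde W(s_i)\}\Xi\big]F.\tag{11}$$
We compare this model with the one having $\varepsilon=0$. Below, $\eta>0$ is a sufficiently small constant.

**Step 3: the cases $b\le a$ and $\gamma=1$.** Fix one path from Step 1. If $b\le a$, take $\tilde W=W$ and $\varepsilon=\eta$. By (11), the two models have the same observed law for every $n$.

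If $b>a$ and $\gamma=1$, then $b\le1/2$. Let $\tilde W$ interpolate $W$ linearly at $0,1/n,\dots,1$. Then
$$|\tilde W(s)-\tilde W(s')|\lesssim\min(|s-s'|^a,\ n^{1-a}|s-s'|)\le n^{b-a}|s-s'|^b.$$
We may take $\varepsilon=\eta n^{-(b-a)}$, and the observed laws again coincide.

**Step 4: the case $b>a$, $\gamma>1$.** Choose $j_0$ with $n^{-1/\gamma}\le h<kn^{-1/\gamma}$. Take $\tilde W=W^\circ$, whose $b$-Hölder norm is $O(h^{a-b})$, and $\varepsilon=\eta h^{b-a}$. Under both hypotheses, give the cells independent uniform signs. The cells are then independent, and the joint law of signs and treatments is the same under both.

Fix a cell, with sign $\zeta$ and treatment vector $\mathbf x$. It contains at most $2nh$ patients. Put $\mu=nh^{1+2a}$. Then $h^{2a}\le\min(1,\mu)$. Also, $\varepsilon^2\mu=\eta^2nh^{2b+1}\lesssim\eta^2$, because $\gamma\le2b+1$.

Under the null hypothesis, the outcomes are independent draws from $F$, independent of $\mathbf x$. Under the alternative, given $(\zeta,\mathbf x)$, they are independent with densities $1+t_i(\zeta)\Xi$ relative to $F$, where
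$$t_i(\zeta)=\frac{x_i\zeta W^\dagger(s_i)}{W^\circ(s_i)+\zeta W^\dagger(s_i)}=\frac{x_i\zeta W^\dagger(s_i)}{W^\circ(s_i)}+O(h^{2a}).$$
Let $\zeta$ and $\zeta'$ be independent draws from the conditional law of the sign given $\mathbf x$. The chi-squared divergence between the two mixtures in this cell satisfies
$$1+\chi^2=\mathbb E\prod_i\{1+(F\Xi^2)\,t_i(\zeta)t_i(\zeta')\}\le\mathbb Ee^{\Upsilon},\qquad \Upsilon=(F\Xi^2)\sum_it_i(\zeta)t_i(\zeta').$$
We have $|\Upsilon|\lesssim\varepsilon^2\mu$, so $|\Upsilon|\le1$ for small $\eta$. Hence $\chi^2\le\mathbb E\Upsilon+\mathbb E\Upsilon^2$.

Let $P_\pm$ be the laws of $\mathbf x$ under the two signs. Subadditivity of the squared Hellinger distance over independent coordinates gives
$$\mathbb E\{\mathbb E(\zeta\mid\mathbf x)^2\}=\sum_{\mathbf x}\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum_{\mathbf x}\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\lesssim\min(1,\mu).$$
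Consequently,
$$\mathbb E\Upsilon=(F\Xi^2)\sum_i\mathbb E\big[\mathbb E\{t_i(\zeta)\mid\mathbf x\}^2\big]\lesssim\varepsilon^2\mu\{\min(1,\mu)+h^{2a}\}\lesssim\varepsilon^2\mu\min(1,\mu).$$
The term $\mathbb E\Upsilon^2\lesssim\varepsilon^4\mu^2$ obeys the same bound. Multiplying over the $1/h$ cells gives
$$\log(1+\chi^2_{\rm total})\lesssim h^{-1}\varepsilon^2\mu\min(1,\mu)=\eta^2\min(nh^{2b},\ n^2h^{2a+2b+1})\lesssim\eta^2.$$
The last step holds because $\gamma$ equals $2b$ or $a+b+1/2$.

**Step 5: conclusion.** In every case, for small $\eta$, the probabilities that the two hypotheses assign to any event differ by at most $1/2$. Their parameters differ by $\varepsilon\ge\eta n^{-\rho}$. Any estimator therefore errs by at least $\varepsilon/2$ with probability at least $1/4$ under one of them, and hence under some model in the class. $\qquad\Box$

*Proof of Corollary 2.*

When $W$ is known, use $\mathbb Ew_i$ in place of $w_i$. Then $\hat D_j=D_j$, and Lemma 1(iii) holds with $\sigma=\ell^{-1/2}h^{-a}$. The second term in (10) disappears. The proof of Theorem 1 then applies with $\max(1,2b)$ in place of $\gamma$.

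For the lower bound, the interpolation argument in Step 3 uses the same $W$ under both hypotheses and covers $b\le1/2$. For $b>1/2$, use Step 4 with all signs equal to $1$ and $h\asymp n^{-1/(2b)}$. Equation (11) gives $\log(1+\chi^2_{\rm total})\lesssim n\varepsilon^2h^{2a}\lesssim\eta^2$, and Step 5 applies. $\qquad\Box$
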